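# Analyses of Space Transformations for Instance-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Albert and Aha bounded the number of instances needed by the nearest neighbor algorithm IB1 in terms of the size of the target's boundary, and suggested that transforming the instance space would lower this number. We determine how much a linear transformation or a change of norm can gain, and we give an algorithm that gains all of it.

Consider a concept of finite boundary size, or a numeric function of bounded slope, that depends on $r\ge2$ unknown directions in a $d$-dimensional space. With $n$ instances and the best such distance function, IB1's error is asymptotic to $\Gamma(1+1/r)L_*n^{-1/r}$, where $L_*$ is an affine-invariant form of the boundary size. Euclidean distance after the best linear transformation comes within 5% of this error in every dimension.

Our main result is that an algorithm which is told nothing about the target attains the optimal error, constant included, with $O(d^3n^2)$ operations. It repeatedly stretches the space along the closest pairs of differently labeled instances. This one operation converges to the global minimum of the boundary size and exposes the irrelevant directions. No smoothness of the target is required.

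## 1 Introduction and Style of Analysis

IB1 stores its training instances and predicts from the nearest one. Albert and Aha (1991) analyzed it by measuring the difficulty of a concept by the size $L$ of its boundary, and that of a numeric function by its slope. Their bound on the number of instances needed for error $\epsilon$ grows faster than $(L/\epsilon)^d$, where $d$ counts all attributes, relevant or not. They remarked that a transformation lowering either $d$ or $L$ should help considerably. They also left open the average-case behavior of IB1 and the analysis of algorithms that cope with irrelevant attributes. We ask which transformation is best, what it gains, and whether a learner can find it.

Many algorithms adapt their distance function to the data (Aha, 1992; Kira & Rendell, 1992; Hastie & Tibshirani, 1996; Goldberger et al., 2004). To our knowledge, none has been proved to reach the best one.

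Boundary-based rates for nearest neighbor rules take the metric as given (Chaudhuri & Dasgupta, 2014; Dasgupta & So, 2024). Optimal metrics have been studied for smooth, overlapping class densities (Fukunaga & Flick, 1984; Snapp & Venkatesh, 1998), and gradient-based metrics for differentiable targets (Trivedi et al., 2014). Verma and Branson (2015) bound the generalization error of a metric chosen by empirical minimization. Polynomial regression learns concepts of bounded boundary size under Gaussian distributions, but with an exponent that grows as $\epsilon$ falls (Pesenti, Slot, & Wiedmer, 2026).

The closest algorithmic work is structural adaptation, which finds a relevant subspace by gradually elongating a kernel (Hristache et al., 2001; Xia, 2007; Dalalyan, Juditsky, & Spokoiny, 2008). We borrow that idea. Those analyses tolerate noise, but they need a smooth target, and a noise-free concept is discontinuous.

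Our analysis gives exact learning curves for a fixed target and distribution. Instances are drawn independently from a density $p$ that is continuous and positive on $[0,1]^d$ and zero elsewhere, with $d\ge2$. We write $\Omega$ for the open cube. Labels are the noise-free values of a target $f:\Omega\to[0,1]$, and a concept is a target with values in $\{0,1\}$.

Given a distance function $D$ and a query $x$, IB1 returns the label of the stored instance $x_i$ that minimizes $D(x_i-x)$, with ties broken by index. Its *error* is $\mathrm{err}=\int|f-\hat f|\,p$, where $\hat f$ is its prediction. For a concept this is the probability of misclassification.

**Definition 1.1** *A nonconstant target $f$ is* admissible, with $r$ relevant directions, *if $f=g\circ P$, where $P$ is the orthogonal projection onto an $r$-dimensional subspace $V$, the function $g$ has bounded variation on $U=P\Omega$, and $h\cdot Dg\neq0$ for every nonzero $h\in V$.*

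Bounded variation means that the distributional gradient $Dg$ is a finite measure. We write $Dg=\nu\,|Dg|$ with $|\nu|=1$. For a concept, $|Dg|$ is surface measure on the boundary and $\nu$ is the normal. For a function of bounded slope, $Dg=\nabla g\,du$.

Every nonconstant function of bounded slope is admissible. So is every nonconstant concept of finite boundary size whose irrelevant directions, if any, are spanned by attributes. For oblique irrelevant directions, the definition asks that the cross-section have finite boundary size. The target is admissible throughout the paper.

Let $W=V^\perp$, and put
$$q(u)=\int_Wp(u+z)\,dz,\qquad q_2(u)=\int_Wp(u+z)^2\,dz .$$
When $r=d$ these are $p$ and $p^2$. Both are bounded, continuous and positive on $U$.

**Definition 1.2** *For a bounded, continuous, positive weight $w$ on $U$, let*
$$\|h\|_w=\int_Uw\,|h\cdot\nu|\;d|Dg| .$$
*This seminorm vanishes exactly on $W$. The* boundary norm *$\|\cdot\|_*$ is the case $w=q^{1-1/r}$. The* reduced boundary size *is*
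$$L_*=\big(\operatorname{vol}\{h\in V:\|h\|_*\le1\}\big)^{-1/r}.$$

For $r\ge2$, our algorithm IBT satisfies
$$n^{1/r}\,\mathrm{err}\longrightarrow\Gamma(1+1/r)\,L_*\quad\text{in probability}$$
(Theorem 3.4). No fixed seminorm and no sequence of linear transformations gives IB1 a smaller limit, even if chosen with full knowledge of $f$ and $p$ (Theorem 3.1).

Several geometric ingredients are known:

- For a concept under the uniform density with $r=d$, the unit ball of $\|\cdot\|_*$ is, up to scale, the polar projection body of Zhang (1999). Haddad and Ludwig (2025) show that such bodies minimize anisotropic fractional perimeters.
- The uniform Euclidean case of the expected error in Lemma 2.2 is due to Reitzner, Spodarev, and Zaporozhets (2012), for Poisson samples.
- Petty (1961) characterized the linear image of least surface area, and the noiseless iteration in Lemma 2.4 is a damped form of the Lewis weight iteration of Cohen and Peng (2015).

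Below, $c$ and $C$ are positive constants that may depend on $d$, $f$, $p$ and any fixed norm under discussion.

## 2 Boundary Lemmas

Four lemmas support the theorems of Section 3. The first two relate IB1's mistakes to the target's boundary. The last two analyze the operation that IBT uses to transform the space.

For $h\in V$, let $\Delta_h(u)=|g(u+h)-g(u)|$ if both points lie in $U$, and $\Delta_h(u)=0$ otherwise. For $h\in\mathbb R^d$, let
$$\rho(h)=\int|f(x+h)-f(x)|\,p(x)\,p(x+h)\,dx .$$
Parts (a) and (b) of the first lemma are standard (cf. Galerne, 2011).

**Lemma 2.1**

*(a) $\int\Delta_h\le|h\cdot Dg|(U)\le C|h|$.*

*(b) Let $t_j\downarrow0$ and $h_j\to h$ in $V$. Let $w_j$ be uniformly bounded and converge locally uniformly on $U$ to a continuous $w$. Then $t_j^{-1}\int\Delta_{t_jh_j}w_j\to\int w\,|h\cdot\nu|\,d|Dg|$.*

*(c) $\rho(h)=(1+o(1))\|h\|_{q_2}$ as $h\to0$, uniformly in the direction of $h$.*

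**Proof 2.1** Each line parallel to $h$ meets $U$ in an interval. So (a) follows from its one-dimensional case by slicing (Ambrosio, Fusco, & Pallara, 2000, §3.11).

For (b), let $\sigma_j$ be the signed measure with density $(g(u+t_jh_j)-g(u))/t_j$ on $U\cap(U-t_jh_j)$. These measures converge to $h\cdot Dg$ as distributions. Hence $\liminf|\sigma_j|(O)\ge|h\cdot Dg|(O)$ for every open $O\subseteq U$. By (a), $\limsup|\sigma_j|(U)\le|h\cdot Dg|(U)$. Therefore the measures $|\sigma_j|$ are tight and converge to $|h\cdot Dg|$ against bounded continuous functions. This gives (b).

For (c), write $\rho(h)=\int\Delta_{Ph}\,w_h$, where $w_h(u)=\int_Wp(u+z)p(u+z+h)\,dz$. For $u\in U$, the plane $u+W$ meets $\partial\Omega$ in a null set. Dominated convergence then gives $w_h\to q_2$ locally uniformly as $h\to0$. Both sides of (c) vanish when $Ph=0$. Otherwise, apply (b) along any sequence $h_j\to0$ for which $Ph_j/|Ph_j|$ converges. ■

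The next lemma gives IB1's learning curve, allowing for the inaccuracy of a learned distance function. Scaling a distance does not affect IB1, so we scale each norm $N$ on $V$ to have a unit ball of volume 1. We then define
$$\Phi(N)=\int_V\|h\|_*\,e^{-N(h)^r}dh=\Gamma(2+1/r)\int_{N\le1}\|h\|_*\,dh .$$

**Lemma 2.2** *Let IB1 store $n$ instances and use the distance function $D_n$.*

*(a) Suppose $r\ge2$, $\eta_n\to0$, and*
$$|D_n(h)-N(Ph)|\le\eta_n\big(N(Ph)+n^{-1/r}\big)\quad\text{for }|h|\le\sqrt d.\tag{1}$$
*Then $\mathbb E\,|n^{1/r}\mathrm{err}-\Phi(N)|\to0$.*

*(b) Suppose $r\ge2$ and $D_n(h)=|Ph|$. Let $x'$ be the instance selected for a random query $x$, and let $\theta$ be the direction of $P(x'-x)$. The law of $\theta$, weighted by the loss $|f(x')-f(x)|$, has density $(c_r+o(1))\,n^{-1/r}\|\theta\|_*$ uniformly on the unit sphere of $V$, where $c_r>0$.*

*(c) Suppose $r=1$, $t\ge1/n$, and $\big|D_n(h)-|Ph|\big|\le t$ for $|h|\le\sqrt d$. Then $\mathbb E\,\mathrm{err}\le C(nt^2+n^{-1}\ln n)$.*

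**Proof 2.2** Let $F(u,s)$ be the probability that a random instance $X$ has $N(PX-u)\le s$. We first show that, for $u,u'\in U$,
$$\max\{q(u),q(u')\}\,|u'-u|^r\le C\,F\big(u,\tfrac12N(u'-u)\big).\tag{2}$$
The density $q$ is comparable to the volume $\varphi$ of the fiber of $\Omega$. By convexity, $\varphi(\frac34v+\frac14u'')\ge4^{r-d}\varphi(u'')$ for $v,u''\in U$. Take $u''\in\{u,u'\}$, and let $v$ range over $u+\alpha(U-u)$ with $\alpha=N(u'-u)/(4\operatorname{diam}_NU)$. The points $\frac34v+\frac14u''$ lie within $N$-distance $\frac12N(u'-u)$ of $u$, and they fill a volume of at least $c|u'-u|^r$. This proves (2).

*The mean.* Put $t=n^{-1/r}$ and $\eta=\eta_n$. Suppose the query projects to $u$ and a given stored instance projects to $u+th$. By (1), the probability that this instance is selected lies between the two numbers
$$\big(1-F(u,ts_\pm)\big)^{n-1},\qquad s_\pm=\frac{(1\pm\eta)N(h)\pm2\eta}{1\mp\eta}.$$
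Both tend to $e^{-q(u)N(h)^r}$, locally uniformly in $u$ and $h$. Since $nt^r=1$, we have $t^{-1}\mathbb E\,\mathrm{err}=\int_VI_n(h)\,dh$, where $I_n(h)$ lies between the two values of
$$t^{-1}\int\Delta_{th}(u)\,q(u)\,q(u+th)\,\big(1-F(u,ts_\pm)\big)^{n-1}du .$$
By Lemma 2.1(b), $I_n$ converges locally uniformly to
$$I(h)=\int q^2e^{-qN(h)^r}|h\cdot\nu|\,d|Dg| .$$

If $N(h)\ge1$ and $n$ is large, then $s_-\ge N(h)/2$. Inequality (2), the bound $F^2e^{-(n-1)F}\le Cn^{-2}$, and Lemma 2.1(a) now give
$$I_n(h)\le C|h|\min\{1,|h|^{-2r}\}.\tag{3}$$
This is integrable for $r\ge2$, so $\int I_n\to\int I$. Rescaling $h$ by $q(u)^{1/r}$ for each $u$ shows that $\int I=\Phi(N)$.

*The fluctuations.* Fix $H\ge1$. Let $Y$ be the part of the error due to queries whose selected instance has $D_n\le Ht$. By (3), $\mathbb E(\mathrm{err}-Y)\le Ct/H$.

Let $Y_i$ be the value of $Y$ when $x_i$ is deleted. The deletion affects only queries that select $x_i$ and satisfy $N(P(x_i-x))\le2Ht$. Thus $|Y-Y_i|\le C_H/n$, and
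$$\sum_i|Y-Y_i|\le\sum_i\int_{N(P(x_i-x))\le2Ht}|f(x)-f(x_i)|\,p(x)\,dx .$$
By Lemma 2.1(a), the right side has mean at most $C_Ht$. The Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2\le C_Ht/n=o(t^2)$. Letting $H\to\infty$ proves (a).

For (b), the density is $t\int_0^\infty I_n(s\theta)s^{r-1}ds$. By (3) and local uniform convergence, the integral tends uniformly to $\int_0^\infty I(s\theta)s^{r-1}ds=c_r\|\theta\|_*$.

For (c), projected displacements of length at most $4t$ contribute at most $Cnt^2$, by Lemma 2.1(a). An instance at projected distance $s>4t$ loses to any instance within $s/2$. By (2), these displacements contribute at most $C\int_{4t}^{\sqrt d}ns\,(ns)^{-2}ds\le Cn^{-1}\ln n$. ■

We now define the operation that transforms the space. Put $\ell=\lceil\ln n\rceil$, $m=\lfloor n/\ell^3\rfloor$ and $K=\ell^6$.

**Definition 2.1** *A* stretching round *receives an invertible matrix $A$ and $m$ fresh labeled instances. Each pair has weight $|f(x_i)-f(x_j)|$, and has the length and unit direction $\theta$ of the vector $A(x_i-x_j)$. Take pairs in order of increasing length until their total weight reaches $K$. Let $R$ be the last length taken, and let $S$ be $d+1$ times the weighted average of $\theta\theta^{\mathsf T}$ over these pairs.*

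*The round* halts *if weight $K$ is never reached, if $R\|A^{-1}\|>1/\ell$, or if $S$ is singular. Otherwise it replaces $A$ by $S^{1/2}A$.*

For a concept, the round stretches the space along the $K$ closest pairs of instances with different labels.

**Definition 2.2** *Let $\lambda$ be the image of the measure $q_2|Dg|$ under $\nu$, so that $\|h\|_{q_2}=\int|h\cdot\nu|\,d\lambda(\nu)$. For a positive definite form $G$ on $V$, the* transformed boundary size *is*
$$\Lambda(G)=(\det G)^{-1/(2r)}\int(\nu^{\mathsf T}G\nu)^{1/2}d\lambda ,$$
*and $\Lambda_0$ is its infimum. For invertible $A$, write $\nu_A=A^{-\mathsf T}\nu$, let $G(A)$ be the form $|\nu_A|^2$ on $V$, and put*
$$s(A)=\int|\nu_A|\,d\lambda,\qquad T(A)=\frac1{s(A)}\int\frac{\nu_A\nu_A^{\mathsf T}}{|\nu_A|}\,d\lambda .$$

When $p$ is uniform, $r=d$ and $\det A=1$, the number $\Lambda(G(A))$ is exactly the boundary size $L$ of the transformed concept. In general the boundary is weighted by $q_2$.

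The third lemma shows that a round estimates $T(A)$, however elongated $A$ may be. Let $b_d=\int_{|v|\le1}|v_1|\,dv$, and define $R_0=R_0(A)$ by
$$\binom m2\,b_d\,R_0^{d+1}\,\frac{s(A)}{|\det A|}=K.\tag{4}$$

**Lemma 2.3** *Fix $0<\delta<1$. For all large $n$ and every invertible $A$, the following hold with probability at least $1-C_\delta/\ell^3$.*

*(a) If the round halts, then $R_0\|A^{-1}\|\ge1/(2\ell)$.*

*(b) If it does not halt, then $R_0\|A^{-1}\|\le2/\ell$ and $\|S-I-T(A)\|\le\delta$.*

**Proof 2.3** Consider a fixed radius $R\le2R_0$ with $R\|A^{-1}\|\le4/\ell$. The ellipsoid $Z=\{|Ah|\le R\}$ lies within $4/\ell$ of the origin, so Lemma 2.1(c) applies on all of it. Let $Y(R,\psi)$ be the sum of weight times $\psi(\theta)$ over the pairs of length at most $R$. For unit $\xi$,
$$\int_{|v|\le1}|v\cdot\xi|\,\frac{vv^{\mathsf T}}{|v|^2}\,dv=b_d\,\frac{I+\xi\xi^{\mathsf T}}{d+1}.$$
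Substituting $h=RA^{-1}v$ therefore gives, for unit $e$ and uniformly in $A$,
$$\mathbb EY(R,1)=(1+o(1))K\Big(\frac R{R_0}\Big)^{d+1},\qquad
\frac{\mathbb EY(R,(\theta\cdot e)^2)}{\mathbb EY(R,1)}=\frac{e^{\mathsf T}(I+T(A))e}{d+1}+o(1).$$

Only pairs sharing an instance are correlated. Hence, for $0\le\psi\le1$,
$$\operatorname{Var}Y(R,\psi)\le\mathbb EY(R,1)\,(1+Cm\operatorname{vol}Z).$$
Let $a=\max_Z|Ph|$. The ellipsoid lies in the unit ball and in a slab of width $2a$, so $\operatorname{vol}Z\le Ca$. The mean of $\|h\|_{q_2}$ over $Z$ is at least $ca$. Thus
$$(m\operatorname{vol}Z)^2\le Cm^2a\operatorname{vol}Z\le C\,\mathbb EY(R,1)\le CK .$$
The variance is therefore at most $CK^{3/2}$. By Chebyshev's inequality, a deviation of $\gamma K$ has probability at most $C/(\gamma^2\ell^3)$.

If $R_0\|A^{-1}\|>2/\ell$, use the radius $1/(\ell\|A^{-1}\|)<R_0/2$. With the stated probability the weight within it is less than $K$, so the round halts.

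Otherwise use the radii $(1\pm\gamma)R_0$, with $\gamma$ small compared with $\delta$. Take $\psi=1$ and $\psi=(\theta\cdot e)^2$ for finitely many $e$ that determine a quadratic form. With the stated probability, the radius chosen by the round lies between these two radii. Since $Y$ is monotone in $R$, we get $\|S-I-T(A)\|\le\delta$. In particular $S$ is nonsingular, and the round can halt only if $(1+\gamma)R_0\|A^{-1}\|>1/\ell$. ■

The last lemma is deterministic. It shows that inexact stretching cannot get stuck away from the global minimum.

**Lemma 2.4** *For each $0<\eta<1$ there are $\delta_0>0$ and $j_0$ with the following property. Let $A_0=I$ and $A_{j+1}=S_j^{1/2}A_j$, where $S_j$ is symmetric and $\|S_j-I-T(A_j)\|\le\delta\le\delta_0$. Put $G_j=G(A_j)$ and $a_j=\|G_j\|^{1/2}$. Then:*

*(a) $\Lambda(G_j)\le(1+\eta)\Lambda_0$ for $j\ge j_0$;*

*(b) $G_j$ has condition number at most $C$, and $a_j\le Ce^{-cj}$, where $c$ and $C$ do not depend on $\eta$ or $\delta$;*

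*(c) $\|A_j^{-1}\|\le e^{\delta j}$, and $|A_jz|\le e^{\delta j}|z|$ for $z\in W$.*

**Proof 2.4** Since $\|\cdot\|_{q_2}$ is a norm on $V$, we have $\Lambda(G)\ge c\|G\|^{1/2}(\det G)^{-1/(2r)}$. So a bound on $\Lambda(G)$ bounds the condition number of $G$, and $\Lambda_0$ is positive and attained.

Fix $A$, and write $G=G(A)$ and $T=T(A)$. Let $\xi=\nu_A/|\nu_A|$, with $\nu$ drawn from $|\nu_A|\,d\lambda/s(A)$. Then $\mathbb E\,\xi\xi^{\mathsf T}=T$. The matrix $T$ vanishes on $AW$. Its eigenvalues $\tau_1,\dots,\tau_r$ on the orthogonal complement $A^{-\mathsf T}V$ sum to 1.

Every positive definite form $G'$ on $V$ can be written as $|H\nu_A|^2$, with $H$ positive definite on $A^{-\mathsf T}V$. Then
$$\Lambda(G')/\Lambda(G)=(\det H)^{-1/r}\,\mathbb E|H\xi| .$$
We have $\mathbb E|H\xi|\ge\operatorname{tr}HT\ge r(\det H\prod\tau_i)^{1/r}$. Hence
$$\Lambda_0\ge r\Big(\prod\tau_i\Big)^{1/r}\Lambda(G).\tag{5}$$

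An exact step, $S=I+T$, corresponds to $H=(I+T)^{-1/2}$. By Cauchy–Schwarz it multiplies $\Lambda$ by at most
$$\beta(\tau)=\Big[\prod(1+\tau_i)^{1/r}\cdot\sum\frac{\tau_i}{1+\tau_i}\Big]^{1/2}.\tag{6}$$
By concavity, the product is at most $1+1/r$ and the sum is at most $(1+1/r)^{-1}$. Thus $\beta\le1$, with equality only when every $\tau_i=1/r$. An inexact step has $(1-\delta)(I+T)\preceq S\preceq(1+\delta)(I+T)$. For $\delta\le\frac12$, it multiplies $\Lambda$ by at most $e^{2\delta}\beta(\tau)$.

If $\Lambda(G)\ge(1+\eta/2)\Lambda_0$, then (5) confines $\tau$ to a compact part of the simplex that omits its center. On that part $\beta\le\beta_0<1$. Choose $\delta_0$ so that $e^{2\delta_0}\beta_0<1$ and $e^{2\delta_0}(1+\eta/2)\le1+\eta$. Then $\Lambda(G_j)$ falls geometrically until it is at most $(1+\eta)\Lambda_0$, and it never exceeds that level again. This proves (a).

It also gives $\Lambda(G_j)\le\max\{\Lambda(G_0),2\Lambda_0\}$, which bounds the condition number. Since $\prod(1+\tau_i)\ge2$, we have $\det G_{j+1}\le\frac12(1-\delta)^{-r}\det G_j\le\frac23\det G_j$ when $\delta_0$ is small. This proves (b).

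Finally, (c) follows from $S_j\succeq(1-\delta)I$ and $T(A_j)A_jz=0$. ■

## 3 Convergence Theorems

Section 3.1 finds the least error available to IB1 when its distance function is chosen with knowledge of the target. Section 3.2 attains that error without such knowledge. Both sections cover symbolic and numeric prediction together.

### 3.1 Convergence Theorems: Given Distance Functions

Seminorms include attribute weighting, attribute deletion, and any linear transformation followed by any norm.

**Theorem 3.1** *Let $r\ge2$. With the distance function $\|\cdot\|_*$, IB1 satisfies $n^{1/r}\mathrm{err}\to\Gamma(1+1/r)L_*$ in mean. Conversely, if IB1 uses seminorms $N_n$, which may depend on $f$ and $p$, then*
$$\liminf n^{1/r}\,\mathbb E\,\mathrm{err}\ \ge\ \Gamma(1+1/r)\,L_*$$
*in each of these cases:*

*(i) $N_n$ does not depend on $n$;*

*(ii) every $N_n$ vanishes on $W$, which is no restriction when $r=d$;*

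*(iii) $N_n(h)=|A_nh|$ for arbitrary matrices $A_n$.*

*For arbitrary seminorms $N_n$, the lower limit is positive.*

**Proof 3.1** Among sets of volume 1 in $V$, the integral of $\|h\|_*$ is least on $\{\|h\|_*\le L_*\}$, where it equals $rL_*/(r+1)$. Hence
$$\Phi(N)\ge\Phi(\|\cdot\|_*)=\Gamma(1+1/r)L_*\tag{7}$$
for every norm $N$ on $V$. Lemma 2.2(a) now gives the first claim.

If $N_n=0$, the prediction is constant and the error is at least $c$. Otherwise scale $N_n$ so that $Z_n=\{h:N_n(h)\le1,\ |h|\le\sqrt d\}$ has volume $1/n$. A stored instance whose displacement from the query lies in $Z_n$ is selected with probability at least $(1-C/n)^{n-1}\ge c$. By Lemma 2.1(c), $\rho(h)\ge c|Ph|$ on $\alpha Z_n$ for a small constant $\alpha$. The mean of the absolute value of a linear functional over a symmetric convex body is at least $c$ times its maximum. Therefore
$$\mathbb E\,\mathrm{err}\ge cn\int_{\alpha Z_n}|Ph|\,dh\ge c\max_{Z_n}|Ph| .\tag{8}$$
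Since $1/n=\operatorname{vol}Z_n\le C(\max_{Z_n}|Ph|)^r$, the last claim follows.

*Case (i).* Let $W'$ be the kernel of the seminorm. If $W'\not\subseteq W$, then (8) is at least $c$. If $W'\subsetneq W$, then $Z_n$ contains a ball of radius $cn^{-1/r'}$, where $r'=d-\dim W'>r$. In both situations $n^{1/r}\mathbb E\,\mathrm{err}\to\infty$. If $W'=W$, we are in case (ii).

For the other two cases, pass to a subsequence along which $n^{1/r}\mathbb E\,\mathrm{err}$ tends to its lower limit, which we may assume finite. Put $t=n^{-1/r}$ and $M_n(h,z)=N_n(th+z)$ for $h\in V$ and $z\in W$. The symmetric convex sets $\{(h,z):th+z\in Z_n\}$ have volume 1, and by (8) they are uniformly bounded. So they all contain a fixed ball, and $M_n(h,0)\ge c|h|$. Along a further subsequence, $M_n$ converges locally uniformly to a seminorm $M$ for which $N=M(\cdot,0)$ is a norm on $V$.

*Case (ii).* After scaling, (1) holds for this $N$. Apply Lemma 2.2(a) and (7).

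*Case (iii).* Here $N$ is Euclidean. Completing the square gives $M(h,z)^2=N(h-\Theta z)^2+\psi(z)$, with $\Theta:W\to V$ linear.

For $u\in U$, draw $z$ with density $p(u+z)/q(u)$. Independently, draw a Poisson process of points $(h_i,z_i)$ in $V\times W$ with intensity $p(u+z_i)$. Let $H_u$ be the $h_i$ that minimizes $M(h_i,z_i-z)$.

As in Proof 2.2, $t^{-1}\mathbb E\,\mathrm{err}\ge\iint t^{-1}\Delta_{th}(u)\,w_n(u,h)\,du\,dh$, where
$$w_n(u,h)=\iint p(u+z)\,p(u+th+z')\,\Pr\big[N_n(X-u-z)>M_n(h,z'-z)\big]^{n-1}dz\,dz'.$$
By dominated convergence, $w_n(u,h)$ tends to $q(u)$ times the density of $H_u$ at $h$, locally uniformly in $u$. Lemma 2.1(b) and Fatou's lemma bound the lower limit from below by $\int q\,\mathbb E|\nu\cdot H_u|\,d|Dg|$.

The shifted points $\tilde h_i=h_i-\Theta(z_i-z)$ form a Poisson process of intensity $q(u)$ on $V$, with independent marks $z_i$. The selection depends only on $z$, the marks, and the numbers $N(\tilde h_i)$. So the direction of the selected $\tilde h_i$ is symmetric and independent of all these.

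Adding a constant to a symmetric variable cannot lower its mean absolute value. Also, the selected $N(\tilde h_i)$ is at least $\min_iN(\tilde h_i)$. Thus $\mathbb E|\nu\cdot H_u|$ is at least its value for the $N$-nearest point of the shifted process. With $N$ scaled to a unit ball of volume 1, that value is $q(u)^{-1/r}\int|\nu\cdot h|\,e^{-N(h)^r}dh$. The lower limit is therefore at least $\Phi(N)$, and (7) completes the proof. ■

The next theorem shows that nearly all of the gain comes from the linear transformation, and little from the choice of norm. It uses two published results.

- If $\lambda'$ is a measure on the unit sphere of $\mathbb R^r$ with $\int\nu\nu^{\mathsf T}d\lambda'=I$, then the set $\{h:\int|h\cdot\nu|\,d\lambda'\le1\}$ has volume at most $2^r/r!$ (Ball, 1991; Lutwak, Yang, & Zhang, 2004). Giannopoulos and Papadimitrakis (1999) applied this to polar projection bodies in Petty's position, as we do.
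- Every symmetric convex body has a linear image of volume 1 on which $\int(h\cdot e)^2dh\le C_0^2$ for all unit $e$, where $C_0$ is an absolute constant (Klartag & Lehec, 2025).

**Theorem 3.2** *Let $r\ge2$. Some Euclidean norm $N$ on $V$ satisfies*
$$\Phi(N)\le\frac{2\sqrt e}{\pi}\,\Gamma(1+1/r)L_*<1.05\,\Gamma(1+1/r)L_* .$$
*No smaller factor than $2\sqrt e/\pi$ works in all dimensions. Every norm on $V$, composed with a suitable linear map, satisfies the first inequality with the factor $3eC_0$.*

**Proof 3.2** Define $\Lambda$ with the weight $q^{1-1/r}$ in place of $q_2$. On Euclidean norms, $\Phi$ is then a fixed multiple of $\Lambda$. By (6), a minimizer of $\Lambda$ has every $\tau_i=1/r$. Volume-preserving changes of coordinates and scalings of $\|\cdot\|_*$ do not affect $\Phi(N)/L_*$. So we may assume that $\|h\|_*=\int|h\cdot\nu|\,d\lambda'$ with $\int\nu\nu^{\mathsf T}d\lambda'=I$. Then $\lambda'$ has mass $r$, and the first result gives $\int e^{-\|h\|_*}dh\le2^r$.

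Let $\zeta$ be a standard Gaussian vector, so that $\mathbb E\|\zeta\|_*=r\sqrt{2/\pi}$. Let $N'$ be the multiple of $\|\cdot\|_*$ whose unit ball has the volume of the Euclidean unit ball. Let $\zeta'$ have density $(2\pi)^{-r/2}e^{-N'(h)^2/2}$, and put $a=\mathbb E\|\zeta'\|_*/r$. Integration in polar coordinates gives
$$\frac{\Phi(|\cdot|)}{\Phi(\|\cdot\|_*)}=\frac{\mathbb E\|\zeta\|_*}{\mathbb E\|\zeta'\|_*}=\frac{\sqrt{2/\pi}}a .$$
The vectors $\zeta$ and $\zeta'$ have the same entropy. Gibbs' inequality therefore yields
$$\tfrac r2\ln(2\pi e)\le r+\ln\int e^{-\|h\|_*/a}\,dh\le r\ln(2ea).$$
So the ratio is at most $2\sqrt e/\pi$.

For sharpness, take a small cube as the concept, with $p$ uniform and $r=d$. Then $\|\cdot\|_*$ is a multiple of the $\ell_1$ norm, and (5) shows that the standard Euclidean norm is the best Euclidean one. The ratio is $4\omega_{r-1}\,\omega_r^{-1-1/r}(r!)^{-1/r}$, where $\omega_r$ is the volume of the unit ball. By Stirling's formula it tends to $2\sqrt e/\pi$.

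For a general norm, the second result supplies a linear image with $\Phi\le\Gamma(2+1/r)\,rC_0$. The first gives $L_*\ge(r!)^{1/r}/2\ge r/(2e)$. The ratio is at most $2e(1+1/r)C_0\le3eC_0$. ■

### 3.2 Convergence Theorems: Learned Distance Functions

By Lemma 2.2(b), the best distance in a given direction is proportional to the frequency of IB1's mistakes in that direction. IBT first removes the irrelevant directions by stretching, and then estimates this frequency.

**Definition 3.1** *Given $n$ labeled instances, the algorithm* IBT *sets aside $\ell^2$ batches of $m$ instances and $J=\lceil\sqrt n\,\rceil$ groups of $\ell+1$ instances.*

1. *Starting from $A=I$, it performs one stretching round per batch, until a round halts or the batches run out. It lets $Q$ be the orthogonal projection onto the span of those right singular vectors of $A$ whose singular values exceed $n^{1/d}$ times the smallest. If there are none, $Q=I$.*

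2. *In group $i$, it predicts the first instance from the other $\ell$, using IB1 with distance $|Qh|$. It records the loss $w_i$ and the direction $\theta_i$ of the projected displacement. It sets*
$$\kappa(e)=\frac1J\sum_iw_i\,(\theta_i\cdot e)^{2\ell},\qquad D(h)=|Qh|\;\kappa\Big(\frac{Qh}{|Qh|}\Big),$$
*with $D(h)=0$ when $Qh=0$. If $Q$ has rank 1, it sets $D(h)=|Qh|$ instead.*

3. *It stores the remaining $(1-o(1))n$ instances and predicts by IB1 with distance $D$.*

Training takes $O(d^3n^2)$ arithmetic operations, counting a matrix decomposition as $O(d^3)$. Each prediction is within the same bound.

**Theorem 3.3** *Fix $0<\eta<1$. With probability tending to 1, the first stage of IBT ends with*
$$\Lambda(G(A))\le(1+\eta)\Lambda_0,\qquad\operatorname{rank}Q=r,\qquad\|Q-P\|\le n^{-2/(r+1)+\eta}.$$

**Proof 3.3** Take $\delta\le\delta_0$ small. Each batch is independent of the matrix it receives. So, with probability at least $1-C_\delta/\ell$, Lemma 2.3 holds in every round, and Lemma 2.4 applies to the matrices $A_j$ produced.

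Let $J_W$ be the Jacobian of $A_j$ restricted to $W$. The Schur complement formula gives $|\det A_j|^{-1}=(\det G_j)^{1/2}/J_W$. By Lemma 2.4(b), $s(A_j)$ is comparable to $a_j$, and $(\det G_j)^{1/2}$ is comparable to $a_j^r$. Hence (4) shows that
$$R_0(A_j)^{d+1}\ \text{ is comparable to }\ \frac{K\,J_W}{m^2\,a_j^{r+1}}.\tag{9}$$

Suppose $r=d$. Then $J_W=1$ and $\|A_j^{-1}\|=a_j$, so $R_0\|A_j^{-1}\|\le C(K/m^2)^{1/(d+1)}<1/(2\ell)$. No round halts, and $\ell^2\ge j_0$ rounds are performed. The condition number of $A$ is bounded, so $Q=I=P$.

Suppose $r<d$. By Lemma 2.4(c), both $J_W$ and $\|A_j^{-1}\|$ lie between $e^{-d\delta j}$ and $e^{d\delta j}$. If round $j$ does not halt, then (9) and Lemma 2.3(b) give $a_j^{r+1}\ge cn^{-2}e^{-C\delta j}$. But $a_j\le Ce^{-cj}$. For small $\delta$, some round $j\le C\ln n$ must therefore halt. In that round, (9) and Lemma 2.3(a) give
$$a_j\le n^{-2/(r+1)+C\delta}.$$
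Each $S$ has norm at most 3, so $a_j\ge3^{-j/2}$. Thus $j\ge j_0$ for large $n$, which gives the bound on $\Lambda$.

By Lemma 2.4(c), the $d-r$ smallest singular values of $A=A_j$ lie between $n^{-C\delta}$ and $n^{C\delta}$. Since $A^{-\mathsf T}$ has norm $a_j$ on $V$, the other $r$ are at least $1/a_j$. As $2/(r+1)>1/d$, the projection $Q$ keeps exactly these $r$ when $\delta$ is small.

For unit vectors $h\in\ker Q$ and $e\in V$,
$$|e\cdot h|=|A^{-\mathsf T}e\cdot Ah|\le a_j\,n^{C\delta}.$$
Orthogonal projections of equal rank satisfy $\|Q-P\|=\|P(I-Q)\|$. Taking $\delta$ small compared with $\eta$ completes the proof. ■

The exponent $2/(r+1)$ arises because a sample of size $n$ contains about $n^2$ pairs. The closest differently labeled pairs are much nearer than a typical query is to its neighbor. For $r\ge2$ we have $2/(r+1)>1/r$, so the relevant subspace is located more precisely than IB1 needs. This yields the main result.

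**Theorem 3.4** *For every admissible target with $r\ge2$ relevant directions, and every continuous positive density on $[0,1]^d$, the error of IBT satisfies*
$$n^{1/r}\,\mathrm{err}\longrightarrow\Gamma(1+1/r)\,L_*\quad\text{in probability}.$$
*If $r=1$, then for every $\eta>0$ we have $\mathrm{err}\le n^{-1+\eta}$ with probability tending to 1.*

**Proof 3.4** For $r=1$, combine Theorem 3.3, Lemma 2.2(c) and Markov's inequality.

Let $r\ge2$. By Theorem 3.3, we may condition on a projection $Q$ of rank $r$ with $\|Q-P\|\le\varepsilon=n^{-1/r-c}$. The function $\kappa$ is $2\ell$-Lipschitz on the unit sphere, and it is an average of $J$ independent terms in $[0,1]$. Hoeffding's inequality on a net of mesh $1/n$ gives $\sup|\kappa-\mathbb E\kappa|\le n^{-1/5}$ with probability tending to 1.

We next replace $Q$ by $P$ within a group. With probability at least $1-C\ell^2\sqrt\varepsilon$, the $\ell$ distances $|P(x_i-x)|$ all exceed $\sqrt\varepsilon$ and differ from one another by more than $2\sqrt d\,\varepsilon$. On this event, $P$ and $Q$ select the same instance, and the two directions differ by at most $C\sqrt\varepsilon$. The replacement therefore changes $\mathbb E\kappa$ by at most $C\ell^2\sqrt\varepsilon$.

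Apply Lemma 2.2(b) with $\ell$ stored instances. After the replacement, the mean of $\kappa$ at a unit vector $e\in V$ is
$$\ell^{-1/r}\int(\theta\cdot e)^{2\ell}\,(c_r+o(1))\,\|\theta\|_*\,d\theta=\gamma_n\big(\|e\|_*+o(1)\big),$$
where $\gamma_n=c_r\,\ell^{-1/r}\int(\theta\cdot e)^{2\ell}d\theta$ does not depend on $e$. The equality holds uniformly in $e$, because the kernel concentrates at $\pm e$ and $\|\cdot\|_*$ is even and continuous.

Since $\gamma_n\ge\ell^{-C}$, the two earlier errors are $o(\gamma_n)$. Every unit vector in the range of $Q$ is within $2\varepsilon$ of a unit vector in $V$, so the Lipschitz bound extends the estimate to that range. Hence, with probability tending to 1 and uniformly for $|h|\le\sqrt d$,
$$D(h)/\gamma_n=\|Qh\|_*+o(|Qh|)=\|Ph\|_*+o(|Ph|)+O(\varepsilon).$$

As $\varepsilon=o(n^{-1/r})$, a multiple of $D$ satisfies (1) with $N=\|\cdot\|_*/L_*$. Lemma 2.2(a) holds for every sequence satisfying (1) with given $\eta_n$, and hence uniformly over such sequences. The stored instances are independent of $D$, so that lemma and (7) complete the proof. ■

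Four consequences are worth recording.

First, for $r\ge2$ and at any fixed confidence, IBT reaches error $\epsilon$ with
$$(1+o(1))\left(\frac{\Gamma(1+1/r)\,L_*}{\epsilon}\right)^{r}$$
instances as $\epsilon\to0$. Neither the exponent nor the constant involves the irrelevant attributes. These may be correlated with the relevant ones, or mixed with them by an unknown rotation.

Second, the two remedies proposed by Albert and Aha come from one operation. The stretching that minimizes the boundary size is also what separates the relevant directions from the rest.

Third, thin concepts need not be hard. Under the uniform density, a box of volume $v$ inside the cube has $L_*=(d!)^{1/d}v^{1-1/d}$, whatever its shape. If one side shrinks, $L_*$ tends to zero while $L$ does not.

Fourth, when $p$ is uniform and $r=d$, the first stage alone is nearly enough. By Theorems 3.2 and 3.3, Euclidean distance after the learned map $A$ is asymptotically within 5% of the optimum.

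## 4 Conclusion

For $r\ge2$, the reduced boundary size $L_*$ and the number $r$ of relevant directions give the exact asymptotic difficulty of a target for IB1 under its best seminorm. An algorithm that only examines nearby pairs of instances attains this difficulty without knowing the target, and the exponent of its running time does not depend on $d$.

The results fall short of a uniform PAC guarantee. They are limits for each target and density, and we have not bounded the sample size at which the limit sets in. They also assume a continuous positive density, where Albert and Aha assume only a bounded one. Explicit finite-sample bounds are the most important next step. Noisy labels, votes among several neighbors, and distance functions that vary with position also lie outside this analysis.
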